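\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
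\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bff}{\bm{f}}
\newcommand{\topt}{\theta_{\mathrm{opt}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\en}[1]{\lvert #1\rvert_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the optimal relaxation parameter and the sharp rate of\\
splitting methods for subspaces defined by any pair of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graph-based splitting algorithms for intersecting $n$ linear subspaces. Each algorithm is determined by a graph $G$ and a subgraph $G'$, and Arag\'on-Artacho and L\'opez-Pastor proved that the optimal relaxation parameter is $1$ when $G=G'$. We treat arbitrary pairs. For slowly convergent problems with a spectral gap, the optimal parameter is, up to a controlled error, the mean of two Rayleigh quotients of the graph Laplacians, capped at $2$. Our main result bounds every iterate, for every relaxation parameter and in every dimension, in terms of the Friedrichs angle in the product space. Its leading constant is explicit and sharp, and it determines the best worst-case parameter as the angle tends to zero. In this regime, the complete graph is the unique best choice with $G=G'$, while the best pairs with $G\neq G'$ need fewer iterations by a factor of exact order $n$.
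\end{abstract}

\section{Introduction}

Let $\E\ne\{0\}$ be a Euclidean space and let $U_1,\ldots,U_n\subseteq\E$ be linear subspaces, with $n\ge2$. We consider the feasibility problem
\begin{equation}\label{problem}
  \text{Find }x\in U:=U_1\cap\cdots\cap U_n,
\end{equation}
to be solved by using each of the projections $P_{U_i}$ once per iteration.

For $n=2$, a standard method is the Douglas--Rachford algorithm \cite{LM79}. Given a \emph{relaxation parameter} $\theta\in(0,2)$, it iterates the map $(1-\frac\theta2)\Id+\frac\theta2(2P_{U_2}-\Id)(2P_{U_1}-\Id)$. By \cite{cosineDR,relaxDR}, its optimal rate of linear convergence is
\begin{equation}\label{DR}
  \sqrt{\theta(2-\theta)c_F(U_1,U_2)^2+(1-\theta)^2},
\end{equation}
where $c_F$ is the cosine of the Friedrichs angle. This formula shows both that $\theta=1$ is the best parameter and how the speed depends on the geometry.

For larger $n$, Pierra's reformulation \cite{pierra} replaces \eqref{problem} with the problem of intersecting
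\[
\cU:=U_1\times\cdots\times U_n\quad\text{and}\quad\Delta:=\{(x,\ldots,x)\mid x\in\E\}.
\]
Methods that store only $n-1$ vectors were found by Ryu \cite{ryu20} for $n=3$, and then by Campoy \cite{campoy} and Malitsky and Tam \cite{MT} for all $n$. Bredies, Chenchene and Naldi \cite{graph-drs} placed them in a single family, indexed by a graph $G$ and a connected spanning subgraph $G'$. They also pointed out the influence of the algebraic connectivity on the speed (see also \cite{graph-fb}). The limit points for subspaces were computed in \cite{graph-linear}.

The numerical study \cite{graphnumerical} ended with three questions about this family: whether $\theta=1$ is optimal for $G=G'$, whether the optimal parameter has a general expression for $G\ne G'$, and whether the rate can be expressed through the Friedrichs angle between $\cU$ and $\Delta$. Arag\'on-Artacho and L\'opez-Pastor \cite{source} settled the first one. They proved that the fixed-point map is \emph{iso-averaged}, that is, the mean of the identity and an isometry, for all subspaces exactly when $G=G'$, and deduced that $\theta=1$ is then optimal. Their argument relies on normality, which they showed can fail when $G\ne G'$. Related work in other settings includes linear convergence of the Malitsky--Tam method under Lipschitz and strong monotonicity assumptions \cite{simi}, the design of splittings by semidefinite programming \cite{bassett}, and the optimal tuning of ADMM for a consensus problem on a graph \cite{franca}.

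This paper addresses the two remaining questions. Let $L$ and $L'$ be the Laplacians of $G$ and $G'$, let $\delta\in\R^n$ list the out-degrees minus the in-degrees of $G$, and let $b\perp\one:=(1,\ldots,1)$ solve $L'b=\delta$. Our answers are given in terms of
\begin{equation}\label{constants}
  q:=b^TL'b,\qquad r:=\frac{b^TLb}{b^TL'b},\qquad
  \kappa(\theta):=\frac{n\theta}{q}\,\lambda_2\big(L+(r-\theta)L'\big),
\end{equation}
where $\lambda_2(N):=\min\{g^TNg\mid g\perp\one,\ \norm g=1\}$. Write $s_F$ for the sine of the Friedrichs angle between $\cU$ and $\Delta$. Our contributions are the following:
\begin{itemize}
\item For every pair $(G,G')$, we compute the optimal parameter of a given problem, with an error term, as the mean of $r$ and a second Rayleigh quotient, capped at $2$. We also find the exact set of its limits along increasingly slow problems (Theorem~\ref{thm:instance} and Example~\ref{ex:lines}).
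\item We prove that the worst-case number of iterations needed to reduce the error by a factor $\xi$ is $2\log(1/\xi)\big(1+O(s_F)\big)/(\kappa(\theta)s_F^2)$. Hence, the best worst-case parameter tends to the maximizer of $\kappa$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The rate is new even when $G=G'$.
\item We show that the largest value of $\kappa$ with $G=G'$ is $3n^2/(n^2-1)$, attained only by the complete graph. For every $n\ge3$ some pair with $G\ne G'$ does better, and the largest value over all pairs has order $n$ (Theorem~\ref{thm:graphs}).
\end{itemize}
The upper bound in our main theorem holds for all angles. Its sharpness, the formulas for the parameter and the comparison of graphs are asymptotic: they refer to fixed graphs and increasingly ill-conditioned problems. All error constants are independent of the subspaces and of $\dim\E$.

The paper is structured as follows. Section~\ref{sec:pinched} studies the relaxation of a class of linear maps that contains the iso-averaged ones and does not require normality. Section~\ref{sec:graph} applies this to graph-based algorithms and contains the main result. Section~\ref{sec:compare} compares the graphs and closes with examples.

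\section{Relaxation of pinched maps}\label{sec:pinched}

For a linear map $T:\E\to\E$, we write $C:=\Id-T$ and $T_\theta:=\Id-\theta C$. The identity $2T^*T=T+T^*$ that defines iso-averaged maps is equivalent to $\ip{Cv}{v}=\norm{Cv}^2$ for all $v$. We weaken it to a two-sided bound, whose left half is the usual cocoercivity.

\begin{definition}
Let $1\le\alpha\le\beta$. The map $T$ is \emph{$(\alpha,\beta)$-pinched} if
\[
\alpha\norm{Cv}^2\le\ip{Cv}{v}\le\beta\norm{Cv}^2\quad\text{for all }v\in\E.
\]
\end{definition}

For such a map we have $\norm C\le1$ and
\begin{equation}\label{descent}
  \norm{T_\theta v}^2\le\norm v^2-\theta(2-\theta)\norm{Cv}^2,\qquad\theta\in[0,2].
\end{equation}
The lower bound gives $(\ran C)^\perp\subseteq\ker C$, so $\Fix T=\ker C=(\ran C)^\perp$ by a dimension count. Thus, $C$ is invertible on $\ran C$, and $\norm{T_\theta^k-P_{\Fix T}}$ is the norm of the restriction of $T_\theta^k$ to $\ran C$. Suppose that $T\ne\Id$ and let $\Sigma$ be the set of nonzero complex eigenvalues of $C$. By Gelfand's formula, the optimal rate of linear convergence is
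\[
  \rho(\theta):=\max_{\mu\in\Sigma}|1-\theta\mu|=\lim_{k\to\infty}\norm{T_\theta^k-P_{\Fix T}}^{1/k},
\]
and $\rho(\theta)^k\le\norm{T_\theta^k-P_{\Fix T}}$ for all $k$. Expanding the square gives
\begin{equation}\label{rho}
  1-\rho(\theta)^2=\min_{\mu\in\Sigma}\,|\mu|^2\theta(2\tau_\mu-\theta),\quad\text{where }\tau_\mu:=\re(1/\mu).
\end{equation}
We call $\mu$ \emph{dominant at $\theta$} if it attains this minimum. Minimizing $\rho$ for a known spectrum is a classical problem in the theory of extrapolated iterations (see, e.g., \cite{wang}). We only need the following elementary facts.

\begin{proposition}\label{prop:opt}
Let $T\ne\Id$ be $(\alpha,\beta)$-pinched. Then $\tau_\mu\in[\alpha,\beta]$ for all $\mu\in\Sigma$, and $\rho^2$ is strictly convex. Its unique minimizer $\topt$ on $[0,2]$ satisfies:
\begin{enumerate}
\item some $\mu$ dominant at $\topt$ has $\tau_\mu\ge\topt$;
\item if $\topt<2$, some $\mu$ dominant at $\topt$ has $\tau_\mu\le\topt$.
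\end{enumerate}
In particular, $\min\{2,\alpha\}\le\topt\le\min\{2,\beta\}$.
\end{proposition}

\begin{proof}
Adding the pinching inequalities for the real and imaginary parts of an eigenvector yields $\alpha|\mu|^2\le\re\mu\le\beta|\mu|^2$, that is, $\tau_\mu\in[\alpha,\beta]$. Each of the finitely many functions in \eqref{rho} is a strictly concave parabola with vertex at $\tau_\mu$, so their minimum is strictly concave. If (i) failed, slightly decreasing $\topt$ would increase this minimum. If (ii) failed, slightly increasing $\topt$ would do so.
\end{proof}

We call $\topt$ the \emph{optimal relaxation parameter}. The value $\topt=2$ means that the rate keeps improving as $\theta$ increases in $(0,2)$.

Without normality, the spectrum does not control a finite number of iterations. We therefore correct the squared norm by a small term, in the spirit of hypocoercivity \cite{villani}. The next lemma turns such a correction into a bound whose prefactor is close to $1$.

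\begin{lemma}\label{lem:lyap}
Let $T$ be pinched, $\theta\in(0,2)$ and $s,\kappa,M_0>0$. Suppose that $\Psi:\ran C\to\R$ satisfies, for all $v\in\ran C$,
\begin{align}
  |\Psi(v)|&\le \frac{M_0}{s}\norm{Cv}^2,\label{lyap1}\\
  \norm{T_\theta v}^2-\Psi(T_\theta v)&\le\norm v^2-\Psi(v)-\kappa s^2\norm v^2+\frac{M_0}s\norm{C^2v}^2.\label{lyap2}
\end{align}
Then, with $a:=\theta(2-\theta)$ and $M:=4M_0\kappa/a^2$,
\[
  \norm{T_\theta^k-P_{\Fix T}}^2\le(1+Ms)\exp\Big(-\frac{k\kappa s^2}{1+Ms}\Big)\quad\text{for all }k\in\N.
\]
\end{lemma}

\begin{proof}
Put $\gamma:=\kappa s^2/(1+Ms)$ and $H_0(v):=\norm v^2-\Psi(v)+\frac{M_0}{as}\norm{Cv}^2$. Since $a\le1$, \eqref{lyap1} gives
\begin{equation}\label{H0}
  \norm v^2\le H_0(v)\le\norm v^2+\frac{2M_0}{as}\norm{Cv}^2.
\end{equation}
By \eqref{lyap2}, and \eqref{descent} applied to $Cv$, we have $H_0(T_\theta v)\le H_0(v)-\kappa s^2\norm v^2$. Now let $H(v):=H_0(v)+\frac{Ms}2\norm v^2\le(1+Ms)H_0(v)$. Using \eqref{descent} and \eqref{H0},
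\[
  H(T_\theta v)\le H(v)-\kappa s^2\Big(\norm v^2+\frac{2M_0}{as}\norm{Cv}^2\Big)\le H(v)-\kappa s^2H_0(v)\le e^{-\gamma}H(v).
\]
Take $v^k:=T_\theta^kv^0$ with $v^0\in\ran C$. Let $j$ be the first index with $a\norm{Cv^j}^2\le\kappa s^2\norm{v^j}^2$, or $j:=\infty$ if there is none. For $k\le j$, \eqref{descent} yields $\norm{v^k}^2\le e^{-k\gamma}\norm{v^0}^2$. If $j$ is finite, then $H(v^j)\le(1+Ms)\norm{v^j}^2$ by \eqref{H0}. Hence, for $k>j$,
\[
  \norm{v^k}^2\le H(v^k)\le e^{-(k-j)\gamma}H(v^j)\le(1+Ms)e^{-k\gamma}\norm{v^0}^2.\qedhere
\]
\end{proof}

\section{Graph-based splitting algorithms with an arbitrary subgraph}\label{sec:graph}

Let $G$ be a connected directed graph on $\{1,\ldots,n\}$ whose edge set $\Ei$ only contains pairs $(i,j)$ with $i<j$, and let $G'$ be a connected spanning subgraph. We use the following notation.
\begin{itemize}
\item The degrees $d_i,d_i'$ and the Laplacians $L,L'$ are those of the undirected graphs underlying $G,G'$. We fix $Z\in\R^{n\times(n-1)}$ with $ZZ^T=L'$.
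\item With $A$ the adjacency matrix of the directed graph $G$, we set $B:=\Diag(d_1,\ldots,d_n)-2A^T$. Then $B+B^T=2L$, $B\one=\delta$ and $B^T\one=-\delta$. Up to sign, $\delta$ is the \emph{degree balance} used in \cite{graph-linear} to describe the limit points. Since $\delta\perp\one$ and $\delta_1>0$, the quantities in \eqref{constants} are well defined and $q=\delta^Tb>0$.
\item Matrices act blockwise on powers of $\E$; for instance, $\delta^T\by=\sum_i\delta_iy_i\in\E$. For $h\in\R^n$ and $e\in\E$, we write $h\otimes e:=(h_1e,\ldots,h_ne)$ and $D_h:=\Diag(h)$. Note that $D_h\,\cU\subseteq\cU$.
\item For a nonconstant vector $\by$ in $\R^n$ or $\E^n$, let $R(\by):=\ip{L\by}{\by}/\ip{L'\by}{\by}$. From now on, $\alpha$ and $\beta$ are the minimum and maximum of $R$, which are the same on both spaces. As $L-L'$ is a Laplacian, $1\le\alpha\le r=R(b)\le\beta$.
\end{itemize}
The algorithm of \cite{graph-drs} for \eqref{problem} iterates $\cT_\theta=\Id-\theta\cC$ on $\E^{n-1}$. Here $\cT:=\cT_1$, $\cC:=Z^T\cX$, and $\bx=\cX\bv\in\cU$ is computed by
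\begin{equation}\label{alg}
  x_i=P_{U_i}\bigg(\frac2{d_i}\sum_{(h,i)\in\Ei}x_h+\frac1{d_i}(Z\bv)_i\bigg),\qquad i=1,\ldots,n.
\end{equation}
These equations say that
\begin{equation}\label{var}
  \ip{B\bx}{\by}=\ip{Z\bv}{\by}\quad\text{for all }\by\in\cU.
\end{equation}
Taking $\by=\bx$, we recover the identities behind \cite[Theorem~3.2]{source}:
\begin{equation}\label{energy}
  \ip{\cC\bv}{\bv}=\ip{L\bx}{\bx}\quad\text{and}\quad\norm{\cC\bv}^2=\ip{L'\bx}{\bx}.
\end{equation}
They already show that under-relaxation is never optimal, and they provide a converse to the optimality of $\theta=1$ proved in \cite[Corollary~3.4]{source}.

\begin{proposition}\label{prop:pinched}
The map $\cT$ is $(\alpha,\beta)$-pinched, so $\topt\ge1$ whenever $\cT\ne\Id$. Moreover, $\topt=1$ for all subspaces with $\cT\ne\Id$ if and only if $G=G'$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{energy} and Proposition~\ref{prop:opt}. If $G=G'$, then $\alpha=\beta=1$. Otherwise, pick $i$ with $d_i>d_i'$, and take $U_i=\E$ and $U_j=\{0\}$ for $j\ne i$. Then $x_i=(Z\bv)_i/d_i$ and all other components of $\bx$ vanish. Hence $\cT\ne\Id$ and, by \eqref{energy}, $\cT$ is $(d_i/d_i',d_i/d_i')$-pinched. Thus, $\topt=\min\{2,d_i/d_i'\}>1$.
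\end{proof}

Sharper statements need some preparation. \emph{Unless stated otherwise, all constants, including those in $O(\cdot)$, depend only on the graphs.}

First, we split off the intersection. Let $V_i:=U_i\cap U^\perp$ and $\cV:=V_1\times\cdots\times V_n$. Since $P_{U_i}=P_U+P_{V_i}$, the map $\cC$ is the orthogonal direct sum of two blocks. The \emph{reduced block} is the map associated with $V_1,\ldots,V_n\subseteq U^\perp$, whose intersection is $\{0\}$. The \emph{trivial block} is the fixed matrix $C_0:=Z^TB^{-1}Z$ acting on $U^{n-1}$. As $\Id-C_0$ is pinched, there is $c_0>0$ with
\begin{equation}\label{trivial}
  \norm{C_0\bv}\ge c_0\norm\bv\quad\text{for all }\bv\in\ran C_0.
\end{equation}
Further, $\cU\cap(\cU\cap\Delta)^\perp=\cV\oplus(U^n\cap\Delta^\perp)$, so the sine of the Friedrichs angle is
\begin{equation}\label{sF}
  s_F=\min\{\norm{P_{\Delta^\perp}\by}\mid\by\in\cV,\ \norm\by=1\}\in(0,1],
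\end{equation}
with $s_F=1$ if $\cV=\{0\}$.

Second, for $\by,\by'\in\E^n$ we write
\[
  \bar y:=\frac1n\sum_{i=1}^ny_i,\qquad[\by,\by']:=\ip{L'\by}{\by'},\qquad\en\by:=[\by,\by]^{1/2}=\norm{Z^T\by}.
\]
Since $G'$ is connected, $P_{\Delta^\perp}\by=\by-\one\otimes\bar y=O(\en\by)$. Consequently, $\delta^T\by$ and $L'\by$ are $O(\en\by)$, and for $h\in\R^n$ and $e\in\E$,
\begin{gather}
  B\by=\delta\otimes\bar y+O(\en\by),\qquad D_h\by=h\otimes\bar y+O(\norm h\en\by),\qquad\ip{e}{\delta^T\by}=[b\otimes e,\by],\label{basic}\\
  \ip{B\by}{\by'}=\ip{\bar y}{\delta^T\by'}-\ip{\delta^T\by}{\bar y'}+O(\en\by\en{\by'}).\label{Bform}
\end{gather}
To obtain \eqref{Bform}, decompose both vectors along $\Delta\oplus\Delta^\perp$ and use $B\one=\delta=-B^T\one$.

The following lemma contains the key estimates. Its proof exploits the product structure of $\cU$ by testing \eqref{var} with vectors of the form $D_h\bx$.

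\begin{lemma}\label{lem:key}
Suppose that $U=\{0\}$ and $0<s\le s_F$. For $\bv\in\ran\cC$, let $\bu$ be the unique vector in $\cU$ with $Z^T\bu=\bv$, and define
\[
  \Phi(\bv):=\ip{\delta^T\bu}{\bar u},\qquad\bx:=\cX\bv,\qquad\bp:=\cX\cC\bv,\qquad\widetilde\bx:=\bx-D_b\bp\in\cU.
\]
Then the following assertions hold:
\begin{enumerate}
\item $s\norm\bv=O(\norm{\cC\bv})$, $\Phi(\bv)=O(\norm\bv^2/s)$ and $\Phi(\cC\bv)=O(\norm\bv\norm{\cC\bv})$.
\item For $\theta\in[0,2]$,
\[
\Phi(\cT_\theta\bv)-\Phi(\bv)=\theta\big(\norm\bv^2-2q\norm{\bar x}^2\big)+O(\norm\bv\norm{\cC\bv}).
\]
\item For every symmetric $N\in\R^{n\times n}$ with $N\one=0$,
\[
\ip{N\bx}{\bx}=\ip{N\widetilde\bx}{\widetilde\bx}+(b^TNb)\norm{\bar p}^2+O(\norm N\norm{\cC\bv}\norm{\cC^2\bv}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\bu$ exists because $\ran\cC\subseteq Z^T\cU$, and it is unique because $\cU\cap\Delta=\{0\}$. The corresponding vectors for $\cC\bv$ and $\cT_\theta\bv$ are $\bx$ and $\bu-\theta\bx$. We have $\en\bu=\norm\bv$, $\en\bx=\norm{\cC\bv}$ and $\en\bp=\norm{\cC^2\bv}$. Forward substitution in \eqref{alg} gives $\norm\cX=O(1)$, so $\bx=O(\norm\bv)$ and $\bp=O(\norm{\cC\bv})$.

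Equation \eqref{var} reads $[\bu,\by]=\ip{B\bx}{\by}$ for all $\by\in\cU$. Choosing $\by=\bu$ and using \eqref{Bform}, we get
\begin{equation}\label{test1}
  \norm\bv^2=\ip{\bar x}{\delta^T\bu}-\ip{\delta^T\bx}{\bar u}+O(\norm\bv\norm{\cC\bv}).
\end{equation}
Choosing $\by=D_h\bx$ and using \eqref{basic}, we get
\begin{equation}\label{test2}
  [\bu,h\otimes\bar x]=(\delta^Th)\norm{\bar x}^2+O(\norm h\norm\bv\norm{\cC\bv}),\qquad h\in\R^n.
\end{equation}

(i) By \eqref{sF}, $\bar u=O(\norm\bv/s)$ and $\bar x=O(\norm{\cC\bv}/s)$. This bounds $\Phi(\bv)$, and \eqref{test1} becomes $\norm\bv^2=O(\norm\bv\norm{\cC\bv}/s)$. Finally, $\Phi(\cC\bv)=\ip{\delta^T\bx}{\bar x}=O(\norm{\cC\bv}\norm\bv)$.

(ii) By definition,
\[
  \Phi(\cT_\theta\bv)-\Phi(\bv)=-\theta\ip{\delta^T\bx}{\bar u}-\theta\ip{\delta^T\bu}{\bar x}+\theta^2\Phi(\cC\bv).
\]
Up to errors $O(\norm\bv\norm{\cC\bv})$, \eqref{test2} with $h=b$ gives $\ip{\delta^T\bu}{\bar x}=q\norm{\bar x}^2$, and then \eqref{test1} gives $-\ip{\delta^T\bx}{\bar u}=\norm\bv^2-q\norm{\bar x}^2$. The last term is bounded in (i).

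(iii) Since $Nb\perp\one$, there is $h=O(\norm N)$ with $L'h=Nb$, and $\delta^Th=b^TNb$. We have $N\bx=O(\norm N\norm{\cC\bv})$ and $D_b\bp=b\otimes\bar p+O(\norm{\cC^2\bv})$. Hence, up to errors $O(\norm N\norm{\cC\bv}\norm{\cC^2\bv})$,
\[
  \ip{N\bx}{D_b\bp}=[\bx,h\otimes\bar p]=(b^TNb)\norm{\bar p}^2=\ip{ND_b\bp}{D_b\bp},
\]
where the middle equality is \eqref{test2} for $\cC\bv$ in place of $\bv$. Expanding $\ip{N\widetilde\bx}{\widetilde\bx}$ completes the proof.
\end{proof}

We can now locate the optimal parameter of a given problem. When $G=G'$, all Rayleigh quotients below are equal to $1$.

\begin{theorem}\label{thm:instance}
For every pair $(G,G')$, there are $\varepsilon_0,M>0$ such that the following hold for all subspaces with $\cT\ne\Id$.
\begin{enumerate}
\item Suppose that $\dim\cV\ge2$. Let $0<\nu_1\le\nu_2$ be the two smallest eigenvalues of $P_\cV L'|_\cV$, let $\bz$ be a unit eigenvector for $\nu_1$, and set $\varepsilon:=\sqrt{\nu_1/\nu_2}$. Then
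\begin{equation}\label{formula}
  \topt=\min\Big\{2,\frac{r+R(\bz)}2\Big\}+O(\varepsilon).
\end{equation}
Moreover, if $\varepsilon\le\varepsilon_0$ and $0\le\theta\le2-M\varepsilon^2$, then
\begin{equation}\label{instance-rate}
  1-\rho(\theta)^2=\frac{n\nu_1}{q}\,\theta\big(r+R(\bz)-\theta+O(\varepsilon)\big).
\end{equation}
\item With $\eta:=1-\rho(1)^2$, and regardless of any spectral gap,
\[
  \min\Big\{2,\frac{r+\alpha}2\Big\}-M\eta^{1/3}\le\topt\le\min\Big\{2,\frac{r+\beta}2\Big\}+M\eta^{1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume that $\varepsilon$ is small, since \eqref{formula} is trivial otherwise. As $\nu_2\le\norm{L'}$, we have $\sqrt{\nu_1}=O(\varepsilon)$. Equip $\cV$ with the inner product $[\cdot,\cdot]$, and define $\cW:\cV\to\cV$ by $[\cW\by,\by']=\ip{B\by}{\by'}$. By \eqref{var}, $\cW$ is the inverse of $\cX Z^T|_\cV$. Since $\cC=Z^T\cX$, the nonzero eigenvalues of the reduced block are the reciprocals of the eigenvalues of $\cW$.

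We show that $\cW$ is close to a skew map of rank two. The vector $\bw:=D_b\bz-\ip{D_b\bz}{\bz}\bz\in\cV$ satisfies $[\bw,\bz]=\nu_1\ip\bw\bz=0$. From $\en\bz=\sqrt{\nu_1}$, we obtain $\en{\bw-b\otimes\bar z}=O(\sqrt{\nu_1})$ and $\norm{\bar z}^2=1/n+O(\nu_1)$. Therefore,
\begin{equation}\label{w}
  \en\bw^2=\frac qn+O(\sqrt{\nu_1}),\quad R(\bw)=r+O(\sqrt{\nu_1}),\quad\ip{\bar z}{\delta^T\by}=[\bw,\by]+O(\sqrt{\nu_1}\,\en\by).
\end{equation}
Consider the $[\cdot,\cdot]$-orthonormal vectors $\bff_1:=\bz/\sqrt{\nu_1}$ and $\bff_2:=\bw/\en\bw$, and put $\omega:=\en\bw/\sqrt{\nu_1}$. Let $\by,\by'\in\cV$ with $\en\by=\en{\by'}=1$. The vector $\by-[\by,\bff_1]\bff_1$ is orthogonal to $\bz$ in both inner products, so its Euclidean norm is at most $\nu_2^{-1/2}$. With \eqref{w}, this gives
\[
  \ip{\bar y}{\delta^T\by'}=\omega[\by,\bff_1][\bff_2,\by']+O(\nu_2^{-1/2}).
\]
Inserting this twice in \eqref{Bform}, we obtain, in the operator norm of $[\cdot,\cdot]$,
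\[
  \cW=\omega\big(\cJ+O(\varepsilon)\big),\quad\text{where }\cJ\by:=[\by,\bff_1]\bff_2-[\by,\bff_2]\bff_1.
\]

The map $\cJ$ is normal. It has the simple eigenvalues $\pm\mathrm i$, and any other eigenvalue is $0$. Perturbing a normal map by $E$ leaves every eigenvalue within $\norm E$ of the original spectrum \cite[\S6.3]{HJ}. By continuity of the eigenvalues, $\cW$ thus has a conjugate pair $\omega(\pm\mathrm i+O(\varepsilon))$, and its other eigenvalues are $O(\omega\varepsilon)$. Let $1/\mu_0$ be the eigenvalue near $\mathrm i\omega$, and let $\bff$ be a corresponding eigenvector with $\en\bff=1$, using the Hermitian extensions of all forms. Then $(\cJ-\mathrm i\Id)\bff=O(\varepsilon)$. Up to a unimodular factor, it follows that $\en{\bff-(\bff_1-\mathrm i\bff_2)/\sqrt2}=O(\varepsilon)$. Hence,
\begin{equation}\label{mu0}
  \tau_{\mu_0}=\re[\cW\bff,\bff]=\ip{L\bff}{\bff}=\frac{R(\bz)+r}2+O(\varepsilon),\qquad|\mu_0|^2=\frac{n\nu_1}q\big(1+O(\varepsilon)\big).
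\end{equation}

Every $\mu\in\Sigma\setminus\{\mu_0,\overline{\mu_0}\}$ satisfies $|\mu_0|=O(\varepsilon|\mu|)$; for the trivial block this follows from \eqref{trivial}. So, if $M$ is large and $\theta\le2-M\varepsilon^2$, then $|\mu|^2(2\tau_\mu-\theta)\ge M\varepsilon^2|\mu|^2\ge2\beta|\mu_0|^2$. Thus, $\mu_0$ is dominant on $[0,2-M\varepsilon^2]$, and \eqref{rho} and \eqref{mu0} give \eqref{instance-rate}. By convexity of $\rho^2$, we have $\topt=\tau_{\mu_0}$ if $\tau_{\mu_0}<2-M\varepsilon^2$, and $\topt\ge2-M\varepsilon^2$ otherwise. This proves \eqref{formula}.

(ii) We claim that, for some constant $M_1$ and all $\mu\in\Sigma$,
\begin{equation}\label{tau}
  \frac{r+\alpha}2-M_1|\mu|\le\tau_\mu\le\frac{r+\beta}2+M_1|\mu|.
\end{equation}
By \eqref{trivial} and $\tau_\mu\in[\alpha,\beta]$, it suffices to treat the case $U=\{0\}$. We apply Lemma~\ref{lem:key} to the complexified subspaces, regarded as real subspaces with the real part of the Hermitian inner product. Then $\cX$ is complex linear, and $\Phi(\zeta\bv)=|\zeta|^2\Phi(\bv)$ for complex $\zeta$. Let $\cC\bv=\mu\bv$ with $\norm\bv=1$, so that $\bp=\mu\bx$. By Lemma~\ref{lem:key}(i),
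\[
  \Phi(\cT\bv)-\Phi(\bv)=(|1-\mu|^2-1)\Phi(\bv)=(1-2\tau_\mu)\Phi(\cC\bv)=O(|\mu|),
\]
and Lemma~\ref{lem:key}(ii) yields $2q\norm{\bar x}^2=1+O(|\mu|)$. For the positive semidefinite matrices $N=L-\alpha L'$ and $N=\beta L'-L$, Lemma~\ref{lem:key}(iii) now gives
\[
  \ip{N\bx}{\bx}\ge\frac{b^TNb}{2q}|\mu|^2-O(|\mu|^3).
\]
By \eqref{energy}, $\ip{L\bx}{\bx}=\tau_\mu|\mu|^2$ and $\ip{L'\bx}{\bx}=|\mu|^2$, so these two inequalities are \eqref{tau}.

An eigenvalue dominant at $1$ has squared modulus at most $\eta$, so $1-\rho(\topt)^2\le4\beta\eta$ by \eqref{rho}. Since $\topt\ge1$, every $\mu$ dominant at $\topt$ satisfies $|\mu|^2(2\tau_\mu-\topt)\le4\beta\eta$. For the eigenvalue in Proposition~\ref{prop:opt}(i), this gives $|\mu|^2\le4\beta\eta$, and the upper bound follows from \eqref{tau} and $\eta\le1$. The lower bound is clear if $\topt\ge2-\eta^{1/3}$. Otherwise, the eigenvalue in Proposition~\ref{prop:opt}(ii) has $|\mu|^2\le4\beta\eta^{2/3}$, and \eqref{tau} applies again.
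\end{proof}

The interval in Theorem~\ref{thm:instance}(ii) cannot be shortened, as the next example shows.

\begin{example}[Nearly coincident lines]\label{ex:lines}
Fix a unit vector $g\perp\one$ in $\R^n$. For small $t>0$, let $U_i\subseteq\R^2$ be spanned by $a_i:=(\cos tg_i,\sin tg_i)$. Then $U=\{0\}$, and $c\mapsto(c_ia_i)_i$ is an isometry from $\R^n$ onto $\cV=\cU$. In these coordinates, $P_\cV L'|_\cV$ is the matrix
\[
  \big(L'_{ij}\cos t(g_i-g_j)\big)_{i,j}=L'+O(t^2).
\]
Since $0$ is a simple eigenvalue of $L'$, we get $\nu_2=\lambda_2(L')+O(t^2)$, and $\bz$ can be chosen with coordinates $\one/\sqrt n+O(t^2)$. Thus, $z_i=(1,tg_i)/\sqrt n+O(t^2)$ and
\[
  \nu_1=\frac{t^2}n\,g^TL'g+O(t^3),\qquad R(\bz)=R(g)+O(t).
\]
The same argument with $\Id-\one\one^T/n$ in place of $L'$ gives $s_F^2=t^2/n+O(t^3)$. As $\varepsilon=O(t)$, Theorem~\ref{thm:instance}(i) shows that, for fixed $\theta\in(0,2)$ and $t\to0$,
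\begin{equation}\label{lines}
  1-\rho(\theta)^2=\frac{n\theta}q\,g^T\big(L+(r-\theta)L'\big)g\;s_F^2+O(s_F^3),
\end{equation}
and that $\topt\to\min\{2,(r+R(g))/2\}$. Here $\eta\to0$, and $R(g)$ can be any point of $[\alpha,\beta]$.
\end{example}

We now come to the main result. Observe that $\kappa(\theta)>0$ for $\theta\in(0,2)$, because
\begin{equation}\label{kappa-lower}
  \lambda_2\big(L+(r-\theta)L'\big)\ge(1+r-\theta)\lambda_2(L').
\end{equation}

\begin{theorem}\label{thm:main}
For every pair $(G,G')$ and every $\theta\in(0,2)$, there are $M,s_0>0$, depending only on $G$, $G'$ and $\theta$, with the following properties.
\begin{enumerate}
\item For every Euclidean space, all subspaces with $s_F\ge s>0$ and all $k\in\N$,
\[
  \norm{\cT_\theta^k-P_{\Fix\cT}}^2\le(1+Ms)\exp\Big(-\frac{k\,\kappa(\theta)s^2}{1+Ms}\Big).
\]
\item For every $s\in(0,s_0]$, there are $n$ lines in $\R^2$ with $s_F=s$ such that, for all $k\in\N$,
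\[
  \norm{\cT_\theta^k-P_{\Fix\cT}}^2\ge\rho(\theta)^{2k}\ge\exp\big(-k\,\kappa(\theta)s^2(1+Ms)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, constants may also depend on $\theta$. Write $\kappa:=\kappa(\theta)$ and $N:=L+(r-\theta)L'$, so that $b^TNb=(2r-\theta)q$ and $n\theta\lambda_2(N)=q\kappa$.

(i) The bound increases with $M$. By \eqref{descent} and \eqref{trivial}, it holds for the trivial block once $\kappa/M\le\theta(2-\theta)c_0^2$. We may therefore assume that $U=\{0\}$. With the notation of Lemma~\ref{lem:key}, we check the hypotheses of Lemma~\ref{lem:lyap} for
\[
  \Psi(\bv):=(2r-\theta)\,\Phi(\cC\bv)+\frac{\kappa s^2}\theta\,\Phi(\bv),\qquad\bv\in\ran\cC.
\]
By Lemma~\ref{lem:key}(i), $\Psi(\bv)=O(\norm\bv\norm{\cC\bv}+s\norm\bv^2)=O(\norm{\cC\bv}^2/s)$, which is \eqref{lyap1}. The same item, applied to $\bv$ and $\cC\bv$, shows that
\[
  e(\bv):=\norm{\cC\bv}\norm{\cC^2\bv}+s^2\norm\bv\norm{\cC\bv}=O(\norm{\cC^2\bv}^2/s).
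\]
By \eqref{energy} and Lemma~\ref{lem:key}(iii),
\begin{align}
  \norm{\cT_\theta\bv}^2-\norm\bv^2&=-2\theta\ip{N\bx}{\bx}+\theta(2r-\theta)\norm{\cC\bv}^2\notag\\
  &=-2\theta\ip{N\widetilde\bx}{\widetilde\bx}+\theta(2r-\theta)\big(\norm{\cC\bv}^2-2q\norm{\bar p}^2\big)+O(e(\bv)).\label{step1}
\end{align}
By Lemma~\ref{lem:key}(ii), applied to $\cC\bv$ and $\bv$,
\begin{equation}\label{step2}
\begin{split}
  \Psi(\cT_\theta\bv)-\Psi(\bv)={}&\theta(2r-\theta)\big(\norm{\cC\bv}^2-2q\norm{\bar p}^2\big)\\
  &+\kappa s^2\big(\norm\bv^2-2q\norm{\bar x}^2\big)+O(e(\bv)).
\end{split}
\end{equation}
Finally, $\norm{\widetilde\bx}^2\ge\norm\bx^2-2\norm\bx\norm{D_b\bp}\ge n\norm{\bar x}^2-O(\norm\bv\norm{\cC\bv})$. Since $\widetilde\bx\in\cU$, \eqref{sF} yields
\begin{equation}\label{step3}
  2\theta\ip{N\widetilde\bx}{\widetilde\bx}\ge2\theta\lambda_2(N)s^2\norm{\widetilde\bx}^2\ge2q\kappa s^2\norm{\bar x}^2-O(e(\bv)).
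\end{equation}
Subtract \eqref{step2} from \eqref{step1} and use \eqref{step3}. The terms containing $\bar p$ and $\bar x$ cancel, which leaves the upper bound $-\kappa s^2\norm\bv^2+O(e(\bv))$. This is \eqref{lyap2}, so Lemma~\ref{lem:lyap} applies.

(ii) In Example~\ref{ex:lines}, choose $g$ with $g^TNg=\lambda_2(N)$. The sine $s_F$ is continuous in small $t>0$ and tends to $0$ with $t$, so it takes every sufficiently small positive value $s$. By \eqref{lines}, $\rho(\theta)^2=1-\kappa s^2+O(s^3)$, and the claim follows after enlarging $M$.
\end{proof}

The function $\kappa$ is the minimum, over unit vectors $g\perp\one$, of the parabolas
\begin{equation}\label{parabolas}
  \theta\mapsto\frac nq\,(g^TL'g)\,\theta\big(r+R(g)-\theta\big).
\end{equation}
It is therefore continuous and strictly concave, with a unique maximizer $\theta_\star$ on $[0,2]$. This number depends only on the graphs, and it is the right parameter when the subspaces are unknown.

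\begin{corollary}\label{cor:main}
Consider all problems, in all dimensions, with $s_F\ge s$ and $\cT\ne\Id$. Let $\Gamma_s(\theta)$ be the supremum of their rates $\rho(\theta)$, and let $K_s(\theta,\xi)$ be the least $k$ such that all of them satisfy $\norm{\cT_\theta^k-P_{\Fix\cT}}\le\xi$. For fixed $\theta\in(0,2)$ and $\xi\in(0,1)$, as $s\to0$,
\[
  \Gamma_s(\theta)^2=1-\kappa(\theta)s^2+O(s^3)\quad\text{and}\quad K_s(\theta,\xi)=\frac{2\log(1/\xi)}{\kappa(\theta)s^2}\big(1+O(s)\big),
\]
with constants depending also on $\theta$ and $\xi$. Moreover, the minimizers of $\Gamma_s$ on $[0,2]$ converge to $\theta_\star$.
\end{corollary}

\begin{proof}
Both expansions follow from Theorem~\ref{thm:main}, by taking $k$-th roots and logarithms, respectively. By \eqref{rho}, $F_s:=(1-\Gamma_s^2)/s^2$ is concave, and it converges to $\kappa$ pointwise on $(0,2)$. If $0<\theta_1<\theta_2<\theta_\star$, then $F_s(\theta_1)<F_s(\theta_2)$ for small $s$, so every maximizer of $F_s$ exceeds $\theta_1$. When $\theta_\star<2$, the same argument applies to the right of $\theta_\star$.
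\end{proof}

\begin{remark}
If $G=G'$, then $r=1$ and $\kappa(\theta)=\theta(2-\theta)\,n\lambda_2(L)/q$. So $\theta_\star=1$ and $\kappa(\theta)=\kappa(2-\theta)$, in agreement with \cite[Corollary~3.4]{source}. For $n=2$ we get $\kappa(\theta)=4\theta(2-\theta)$. This matches \eqref{DR}, since the angle between two lines is twice the angle between the corresponding $\cU$ and $\Delta$.
\end{remark}

\section{Comparison of the graphs}\label{sec:compare}

By Corollary~\ref{cor:main}, the number $\kappa_\star:=\kappa(\theta_\star)=\sup_{\theta\in(0,2)}\kappa(\theta)$ ranks the optimally relaxed algorithms by their worst-case speed for small angles. All of them use $n$ projections per iteration.

\begin{theorem}\label{thm:graphs}
The following assertions hold:
\begin{enumerate}
\item If $G=G'$, then $\kappa_\star\le3n^2/(n^2-1)$, with equality if and only if $G$ is complete.
\item For every $n\ge3$, some pair with $G\ne G'$ has $\kappa_\star>3n^2/(n^2-1)$.
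\item Every pair has $\kappa_\star\le8n$. There are pairs in which $G$ has $2n-3$ edges and $\kappa_\star\ge(\frac14-o(1))\,n$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y\in\R^n$, expanding $(y-b)^TL'(y-b)\ge0$ gives
\begin{equation}\label{q}
  q\ge2\delta^Ty-y^TL'y\ge2\delta^Ty-y^TLy=\sum_{(i,j)\in\Ei}(y_i-y_j)\big(2-(y_i-y_j)\big).
\end{equation}
We denote by $e_1,\ldots,e_n$ the standard basis of $\R^n$.

(i) Here $\kappa_\star=n\lambda_2(L)/q$. The points $\chi_i:=e_1+\cdots+e_i-\frac in\one$, for $i=1,\ldots,n$, are affinely independent, and $\norm{\chi_i-\chi_j}^2=m(n-m)/n$ with $m=|i-j|$. Take $y_i=-2i/n$ in \eqref{q}, and apply the definition of $\lambda_2(L)$ to each coordinate of these points:
\begin{align*}
  q\ge\frac4n\sum_{(i,j)\in\Ei}\norm{\chi_i-\chi_j}^2&\ge\frac{4\lambda_2(L)}{n^2}\sum_{i<j}\norm{\chi_i-\chi_j}^2\\
  &=\frac{4\lambda_2(L)}{n^3}\sum_{m=1}^{n-1}m(n-m)^2=\lambda_2(L)\,\frac{n^2-1}{3n}.
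\end{align*}
This is the required bound. If equality holds, then for each $l$ the projection of $((\chi_i)_l)_{i=1}^n$ onto $\one^\perp$ lies in the eigenspace of $\lambda_2(L)$. By affine independence, these projections span $\one^\perp$. So $L$ is a multiple of $n\Id-\one\one^T$, and $G$ is complete. Conversely, the complete graph has $\lambda_2(L)=n$, $\delta_i=n+1-2i$, $\norm\delta^2=n(n^2-1)/3$ and $q=\norm\delta^2/n$, which gives equality.

(ii) Let $G$ be complete and obtain $G'$ by deleting the edge $(1,2)$. On $\one^\perp$, the matrix $L'$ has the eigenvalue $n-2$ in the direction $e_1-e_2$ and the eigenvalue $n$ on its orthogonal complement. Thus, $r\le\beta=n/(n-2)\le2$ for $n\ge4$. For $n=3$, we have $b\in2e_1+\R\one$ and $r=2$. The vector $\delta$ is neither parallel nor orthogonal to $e_1-e_2$, so $b$ is not parallel to $\delta$. Since $r=n\norm b^2/q$ and $q=\delta^Tb$, the strict Cauchy--Schwarz inequality gives
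\[
  \kappa_\star\ge\kappa(r)=\frac{n^2r}q=\frac{n^3\norm b^2}{(\delta^Tb)^2}>\frac{n^3}{\norm\delta^2}=\frac{3n^2}{n^2-1}.
\]

(iii) Taking $y_i=\operatorname{sign}(m-i)$ in \eqref{q} shows that $q\ge d_m$ for each node $m$. Hence, $\norm L\le2\max_md_m\le2q$. For $\theta\in[0,2]$, testing with $b$ yields
\[
  \lambda_2\big(L+(r-\theta)L'\big)\le\frac{(2r-\theta)q}{\norm b^2}\le\frac{2\,b^TLb}{\norm b^2}\le4q,
\]
so $\kappa(\theta)\le4n\theta\le8n$.

For the lower bound, let $G'$ be the star with edges $(i,n)$, $i<n$. Fix a node $m<n$, and form $G$ by adding the edges $(i,m)$ for $i<m$ and $(m,i)$ for $m<i<n$. Then $\delta_i=2$ for $i<m$, $\delta_m=a:=n+1-2m$, and $\delta_i=0$ for $m<i<n$. The equation $L'b=\delta$ says that $b_i-b_n=\delta_i$ for $i<n$. Therefore,
\[
  q=4(m-1)+a^2,\qquad(r-1)q=(m-1)(a-2)^2+(n-1-m)a^2.
\]
Choose $m$ with $|a-\sqrt{2n}|\le1$. As $n\to\infty$, we get $q\sim4n$ and $(r-1)q\sim2n^2$, so $r\sim n/2$. Since $\lambda_2(L')=1$, \eqref{kappa-lower} gives $\kappa_\star\ge\kappa(2)\ge2n(r-1)/q\sim n/4$.
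\end{proof}

We finish by specializing the results to three of the algorithms tested in \cite{graphnumerical}.

\begin{example}[Complete algorithm]
If $G=G'$ is complete, then \emph{every} problem with a small angle attains the worst-case rate to leading order: for fixed $\theta\in(0,2)$,
\[
  \rho(\theta)^2=1-\theta(2-\theta)\frac{3n^2}{n^2-1}\,s_F^2+O(s_F^3).
\]
The upper bound follows from Theorem~\ref{thm:main}(i). For the lower bound, note that $\nu_1=ns_F^2$, and that \eqref{w} only requires $\nu_1$ to be small. In the notation of that proof, $\norm{\bff_2}=O(1)$, so \eqref{Bform} and \eqref{w} give $[\cW\bff_1,\bff_2]=\omega+O(1)$. As $L=L'$, the map $\cW-\Id$ is skew. So $\cW$ is normal and has an eigenvalue of modulus at least $\omega-O(1)$. Hence, some $\mu\in\Sigma$ has $|\mu|^2\le\kappa(1)s_F^2(1+O(s_F))$, and we conclude by \eqref{rho} with $\tau_\mu=1$. This agrees with the observation in \cite[Section~5]{graphnumerical} that the iteration counts of this algorithm follow a curve determined by the angle.
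\end{example}

\begin{example}[Generalized Ryu algorithm]
Let $n\ge3$, let $G$ be complete and let $G'$ be the star centered at $n$. From $b_i-b_n=n+1-2i$ for $i<n$, we compute
\[
  q=\frac{(n-1)(n^2-2n+3)}3,\qquad r=1+\frac{n(n-1)(n-2)}{n^2-2n+3}.
\]
For $n=3$, we have $r=2$, $\alpha=1$ and $\beta=3$, so the limits of $\topt$ as $\rho(1)\to1$ fill exactly the interval $[\frac32,2]$. Further, $\kappa(\theta)=\frac34\theta(5-\theta)$ on $[0,2]$, so $\theta_\star=2$ and $\kappa_\star=\frac92$, compared with $\frac{27}8$ for the complete algorithm. For $n\ge4$, we have $r>3$. Then all the parabolas \eqref{parabolas} increase on $[0,2]$, so $\theta_\star=2$, and $\topt\to2$ whenever $\rho(1)\to1$. This is consistent with \cite[Section~4]{graphnumerical}, where the largest tested parameter performed best.
\end{example}

\begin{example}[Malitsky--Tam algorithm]
Let $n\ge3$, let $G'$ be the path $1,\ldots,n$, and form $G$ by adding the edge $(1,n)$. Then $\delta=2(e_1-e_n)$ and $b_i-b_{i+1}=2$, so $q=4(n-1)$ and $r=n$. As before, $\theta_\star=2$, and $\topt\to2$ whenever $\rho(1)\to1$. These limits are taken with $n$ fixed, so they do not conflict with the smaller parameters observed in \cite{graphnumerical} for random problems with growing $n$. Since $L+(n-2)L'$ lies between $(n-1)L'$ and $(n-1)L$, the algebraic connectivities of the path and the cycle give
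\[
  2n\sin^2\frac\pi{2n}\le\kappa_\star\le2n\sin^2\frac\pi n.
\]
Thus, $\kappa_\star$ has order $1/n$ for this algorithm, order $1$ for the complete algorithm, and order $n$ for the pairs in Theorem~\ref{thm:graphs}(iii).
\end{example}

\end{document}
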